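# The Exact Worst-Case Rate of Deadband Frequency Control in Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen and You showed that when the load deviations sum to zero, deadband control asymptotically confines the frequencies of a power network to the deadband. We determine how fast this happens. Consider the linearized lossless model with a synchronous generator at each of $n$ buses, droop control with a deadband, and no frequency-sensitive load. We prove that the overshoot beyond the deadband is $O(t^{-2/n})$, uniformly over bounded initial states and compact sets of parameters, and is $o(t^{-2/n})$ along each trajectory. No arithmetic condition on the swing frequencies is needed. For $n\ge3$ neither bound can be improved, on any connected graph and within any open set of line parameters. If the control grows like the $q$th power of the overshoot, $q\ge1$, the exponent is $2/(n+2q-2)$. The same exponent governs Chen and You's frequency recovery scheme, in the worst case over its communication gains, even with linear frequency-sensitive load at every bus.**

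***Keywords*—Frequency control, deadband, convergence rate, saddle point dynamics, resonance, geometry of numbers.**

## I. Introduction

A deadband keeps a generator from reacting to small frequency deviations. It also removes the damping that the generator would provide near the nominal frequency. Chen and You [1] studied this effect by reverse-engineering frequency control as a primal-dual algorithm. They showed that, with zero aggregate load deviation and no frequency-sensitive load, the frequencies may oscillate forever but are asymptotically confined to the deadband [1, Theorem 6]. They gave a similar statement for their redesigned controller [1, Theorem 10]. Zero aggregate deviation occurs whenever load is shifted between buses or a temporary disturbance ends.

These results rest on LaSalle's principle and give no rate. A rate matters because each excursion beyond the deadband calls a generator into action. However, the state has no locally uniform rate of approach to the invariant set (Remark 9). The usual route of bounding the distance to that set is therefore closed.

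We show that the *overshoot* nevertheless has such a rate, and we find the best one. For droop control with a generator at each of $n$ buses, the results are as follows.

1. The overshoot is at most $Ct^{-2/n}$, locally uniformly in the parameters and the initial state. It is $o(t^{-2/n})$ on every trajectory (Theorem 4).
2. For $n\ge3$, every open set of line parameters contains networks on which one fixed load step attains the order $t^{-2/n}$ at any prescribed late time scale (Theorem 7).
3. For $n\ge3$ and any $h(t)\to0$, the same set contains a single network with a single trajectory whose overshoot is not $O(h(t)t^{-2/n})$ (Theorem 8).
4. The first two results extend to the redesigned controller with linear load damping, where the communication gains take the place of the line parameters (Theorem 10).

Thus halving the guaranteed overshoot multiplies the waiting time by $2^{n/2}$.

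The exponent has a heuristic explanation. Near a resonance, the $n-1$ swing modes quickly fill a torus of dimension $n-2$. An overshoot of size $\varepsilon$ then occupies a fraction $\varepsilon^{(n-2)/2}$ of the time, and removes amplitude at rate $\varepsilon^{n/2}$. A detuning $\eta$ pushes this torus against the edge of the deadband at speed $\eta$, for a time $1/\eta$. Balancing the two rates gives $\varepsilon\approx t^{-2/n}$. The main difficulty is to prove that no combination of resonances at different time scales does worse.

## II. Related work

The closest work is [1], whose model we use. Zhao et al. [2] prove convergence of load-side primary control in the presence of load damping. Kasis et al. [3] allow deadbands, provided the net supply at each bus is input strictly passive. That condition fails inside the deadband in our primary control model.

Dafermos and Slemrod [4] describe the limiting motion of nonlinear contraction semigroups. Holding and Lestas [5] show that the limiting solutions of smooth saddle point dynamics satisfy a linear equation. These results identify the limit but not the speed of approach. Rates for saddle flows, as in [6], concern convergence to an equilibrium, which need not occur here. For linear systems with partial damping, decay rates can depend on Diophantine properties of the parameters [7]. Our upper bound is free of such dependence. We know of no earlier rate for the confinement in [1].

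Several of our tools are classical. Lemma 1 adapts the finite-length estimate for Fejér monotone sequences [8, Ch. 5]. The picture of a state pushed by a slowly moving constraint comes from Moreau's sweeping process [9]. Our chain of subtori is in the spirit of the Green–Tao factorization [10], and we build it from successive minima [11]. Proposition 12 is a standard filling time estimate; see [12]. Theorem 8 uses successive resonant approximations, as in the Anosov–Katok method [13].

## III. System Model

Consider a connected graph with $n\ge2$ buses and incidence matrix $\mathbf C$. Every bus has a synchronous generator. Without frequency-sensitive load, the model of [1] is

$$M\dot\omega=F(\omega)-P^I-\mathbf CP,\qquad \dot P=B\mathbf C^T\omega. \tag{1}$$

Here $\omega$ and $P$ are the frequency and branch flow deviations. The positive diagonal matrices $M$ and $B$ hold the inertias and line parameters. The load deviation $P^I$ is constant and *balanced*: $\sum_iP_i^I=0$.

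Each control function $F_i$ depends only on $\omega_i$. It is Lipschitz, nonincreasing, and zero on $[-\delta_i/2,\delta_i/2]$, where $\delta_i>0$. We assume that, for some $q\ge1$ and $b_\pm>0$,

$$b_-s^q\le \big|F_i\big(\pm(\delta_i/2+s)\big)\big|\le b_+s^q,\qquad 0\le s\le1. \tag{2}$$

Droop control has $q=1$. Define the overshoot and the exponent

$$e(t)=\max_i\Big(\frac{2|\omega_i(t)|}{\delta_i}-1\Big)_+,\qquad \alpha=\frac{2}{n+2q-2}.$$

Circulating flows are constant and do not affect $\omega$, so we take $P$ in the range of $B\mathbf C^T$. Let $P^*$ be the vector in this range with $\mathbf CP^*=-P^I$. The state is $x=(\omega,P-P^*)$, with norm

$$|x|^2=\omega^TM\omega+(P-P^*)^TB^{-1}(P-P^*).$$

## IV. Confinement under Primary Control

### A. Frequency dynamics as perturbed torus rotation

Put $k=n-1$. Choose an $M$-orthonormal basis with $\mathbf CB\mathbf C^Tv_l=\Omega_l^2Mv_l$ and $0=\Omega_0<\Omega_1\le\dots\le\Omega_k$. Introduce coordinates $z\in\mathbb R\times\mathbb C^k$ by

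$$\omega=z_0v_0+\sum_{l\ge1}(\operatorname{Re}z_l)v_l,\qquad P-P^*=\sum_{l\ge1}(\operatorname{Im}z_l)\,B\mathbf C^Tv_l/\Omega_l .$$

Then $|x|=|z|$. For $\theta\in\mathbb R^k$, let $R(\theta)$ fix $z_0$ and multiply $z_l$ by $\exp(2\pi\mathrm i\theta_l)$. Inside the deadband, $z(t)=R(t\nu)z(0)$, where $\nu_l=\Omega_l/2\pi$.

Define $c_i$ by $\langle c_i,x\rangle=2\omega_i/\delta_i$, and put $\varphi_i(s)=-(\delta_i/2)F_i(\delta_is/2)$. Then (1) has the form

$$\dot x=Ax-\sum_{i=1}^nc_i\,\varphi_i(\langle c_i,x\rangle),\qquad e^{tA}(z,y)=\big(R(t\nu)z,\;S(t)y\big). \tag{3}$$

The component $y$ is orthogonal to $z$. It is absent in (1) and will be needed in Section V. We call $e^{tA}x$ the *free motion*, and write

$$g(x)=\max_i|\langle c_i,x\rangle|,\qquad e(x)=(g(x)-1)_+,\qquad \sigma=\sum_i|\varphi_i(\langle c_i,x\rangle)|.$$

We study (3) under the following assumptions, for some $\rho,\Lambda\ge1$:

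- $R$ is a $\mathbb Z^k$-periodic orthogonal representation of $\mathbb R^k$. Its generators in unit directions have norm at most $\Lambda$.
- The numbers $|c_i|$, $|\nu|$ and $1/|\nu|$ are at most $\Lambda$, and $\|S(t)\|\le\min\{1,\Lambda e^{-t/\Lambda}\}$.
- Each $\varphi_i$ is Lipschitz, nondecreasing, and zero on $[-1,1]$.
- $|x(0)|\le\rho$, and $\sigma\ge e(x)^q/\Lambda$ whenever $|x|\le\rho$.

System (1) satisfies these by (2). The distance between two solutions is nonincreasing, and in particular so is $|x(t)|$. Until Section IV-C, the constants $C$ and those implied by $\lesssim$ depend only on $n,k,q,\rho,\Lambda$.

For a subspace $V$ spanned by integer vectors, define the *envelope*

$$E_V(z)=\max_{\theta\in V}g(R(\theta)z,0).$$

Put $E=E_{\mathbb R^k}$ and $\Delta(x)=(E(z)-1)_++|y|$. We call the $2n$ functions $f(\theta)=\pm\langle c_i,(R(\theta)z,0)\rangle$ the *outputs* of $z$. Their second derivatives are uniformly bounded.

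**Lemma 1.** *For the solution starting at $x$,*

$$|x(t)-e^{tA}x|\lesssim\int_0^t\sigma\le2\rho^2\max_{0\le s\le t}e(e^{sA}x).$$

*Consequently, $\int_0^\infty\sigma$, $\sup_t\Delta(x(t))$, and the length of the curve $R(-t\nu)z(t)$ are all at most $C\Delta(x)$.*

*Proof:* The first inequality is variation of constants. Let $\bar e$ be the maximum on the right. If $\bar e=0$, the free motion is the solution on $[0,t]$. Otherwise put $x'(s)=e^{sA}x/(1+2\bar e)$, so that $g(x')\le1-\bar e/(1+2\bar e)$. Then

$$\frac{d}{ds}\frac{|x(s)-x'(s)|^2}{2}\le-\frac{\bar e}{1+2\bar e}\,\sigma .$$

Integrate, using $|x-x'(0)|\le2\bar e\rho/(1+2\bar e)$. The remaining claims follow because $\Delta$ is Lipschitz and nonincreasing under free motion, $e\lesssim\Delta$, and $R(-t\nu)z(t)$ has speed at most $C\sigma$. ■

### B. A rate for every network

Rescale time so that $|\nu|=1$. Suppose for now that $\nu$ is *nonresonant*, meaning that its coordinates are rationally independent. Fix $0<r\le1/4$.

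Proposition 11 in the Appendix provides subspaces $V_1\subset\dots\subset V_k=\mathbb R^k$, together with times $\lambda_j$ and densities $p_j$. Roughly, the free motion explores the $j$th torus at resolution $r$ in time $\lambda_j$, and spends a fraction $p_j$ of its time near each point. Let $\nu^{(j)}$ be the projection of $\nu$ on $V_j$, and let $\eta_j=|\nu-\nu^{(j)}|$. Put

$$\tilde p_j=r^{2q-2}p_j,\qquad \tau_j=\max\{\lambda_j,1/\tilde p_j\},\qquad Y_j=\tau_j\tilde p_j\ge1,\qquad \varepsilon_j=r^2Y_j^2 .$$

By Proposition 11(a), $Y_1=1$. Let $j_0$ be the last index with $Y_j=1$. For $l>j_0$ we have $Y_l=\lambda_l\tilde p_l$. Parts (a) and (b) of that proposition therefore give

$$\tau_j\eta_{l-1}\lesssim rY_j/Y_l\quad(l>j\ge j_0),\qquad \tau_j\lesssim Y_j\,r^{-(k+2q-2)}. \tag{4}$$

Define $u_j(x)=(E_{V_j}(z)-1)_++|y|$, so that $e\lesssim u_j\le\Delta$. We will drive $u_j$ down to order $\varepsilon_j$, successively for $j=k,k-1,\dots,j_0$. The key point is that a bound on a larger torus limits the slope of the outputs near their peaks. This slows the drift of the envelope on a smaller torus.

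**Lemma 2.** *Let $j\ge j_0$ and $K,N\ge1$. Suppose that $|x|\le\rho$ and $u_l(x)\le K\varepsilon_l$ for all $l>j$. Put $w=2(k+1)\tau_j$. The following hold with a constant $C'$ that may also depend on $K$ and $N$.*

*(i) For $0\le s\le N^2w$, we have $u_j(e^{sA}x)\le u_j(x)+C'\varepsilon_j$.*

*(ii) On a set of $s\in[0,w]$ of measure at least $r^{2-2q}/C$, we have $e(e^{sA}x)\ge u_j(x)-C|y|-C'\varepsilon_j$.*

*Proof:* Let $f$ be an output, $\theta\in V_j$, and $\gamma=(1-f(\theta))_+$. For $l>j$ we have $f\le1+K\varepsilon_l$ on $V_l$. Since the Hessian of $f$ is bounded, its gradient along $V_l$ at $\theta$ has norm

$$\lesssim\sqrt{1+K\varepsilon_l-f(\theta)}\le\sqrt K\,rY_l+\sqrt\gamma .$$

Write $s(\nu-\nu^{(j)})=\sum_{l>j}\zeta_l$, where $\zeta_l=s(\nu^{(l)}-\nu^{(l-1)})\in V_l$. By (4), $|\zeta_l|\le s\eta_{l-1}\le C'rY_j/Y_l$. Taylor's formula gives

$$\begin{aligned}\big|f\big(\theta+s(\nu-\nu^{(j)})\big)-f(\theta)\big|&\le C'\big(r^2Y_j+rY_j\sqrt\gamma+r^2Y_j^2\big)\\&\le\gamma+C'\varepsilon_j .\end{aligned} \tag{5}$$

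Apply this at $\theta+s\nu^{(j)}$. It gives $f(\theta+s\nu)\le\max\{1,f(\theta+s\nu^{(j)})\}+C'\varepsilon_j$. Together with $|S(s)y|\le|y|$, this proves (i).

Part (ii) is trivial if $E_{V_j}(z)\le1$. Otherwise choose $f$ and $\theta_0\in V_j$ attaining the envelope. By Proposition 11(c), the point $s\nu^{(j)}$ lies within $(k+1)r$ of $\theta_0$ modulo $V_j\cap\mathbb Z^k$ for a set of $s\in[0,w]$ of measure $\gtrsim\tau_jp_j\ge r^{2-2q}$. Since $\theta_0$ is a critical point of $f$ on $V_j$, these $s$ satisfy $f(s\nu^{(j)})\ge f(\theta_0)-Cr^2$. Apply (5) with $\theta=s\nu^{(j)}$ and $\gamma\le Cr^2$. The component $y$ changes $g$ by at most $C|y|$, and (ii) follows. ■

**Proposition 3.** *For every $\nu$, resonant or not, the solutions of (3) satisfy*

$$e(t)\le C\left(\frac{\Delta(x(0))}{t^2}\right)^{1/(k+2q-1)},\qquad t>0. \tag{6}$$

*Proof:* Solutions depend continuously on $\nu$, and $\Delta$ does not depend on $\nu$. So it suffices to treat nonresonant $\nu$ with a uniform constant. Let $\Delta_0=\Delta(x(0))$, which we may assume positive, and put

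$$T=\sqrt{\Delta_0}\,r^{-(k+2q-1)}.$$

We claim, by downward induction on $j\ge j_0$, that $u_j(x(t))\lesssim\varepsilon_j$ for $t\ge(k-j+1)T$.

Suppose that $u_l(x(t))\le K\varepsilon_l$ for all $l>j$ and $t\ge t_0=(k-j)T$. This is vacuous for $j=k$. Write $u(t)=u_j(x(t))$, and let $N$ be a large integer. Below, $C$ is independent of $K$ and $N$. Lemmas 1 and 2(i) give, for $t\ge t_0$,

$$\int_t^{t+N^2w}\sigma+\max_{[t,\,t+N^2w]}u\le Cu(t)+C'\varepsilon_j. \tag{7}$$

Split this interval into $N$ blocks of length $Nw$. On one of them, the integral $I$ of $\sigma$ is at most $Cu(t)/N+C'\varepsilon_j$. Let $[t_1,t_1+w]$ be the final part of that block. Since $w\ge3$, the decay of $S$ gives

$$|y(t_1)|\le Ce^{-(N-1)/\Lambda}\big(Cu(t)+C'\varepsilon_j\big)+CI\le Cu(t)/N+C'\varepsilon_j .$$

Apply Lemma 2(ii) and Lemma 1 at time $t_1$. On a subset of the block of measure at least $r^{2-2q}/C$, the actual overshoot is at least

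$$v=u(t_1)-C|y(t_1)|-C'\varepsilon_j-CI.$$

Hence $I\gtrsim r^{2-2q}v_+^q$. By Young's inequality,

$$v\lesssim I^{1/q}(r^2)^{1-1/q}\le I+r^2.$$

It follows that $u(t_1)\le Cu(t)/N+C'\varepsilon_j$. Applying (7) at $t_1$ and fixing $N$ large enough, we obtain

$$u(t+N^2w)\le\tfrac12u(t)+C'\varepsilon_j .$$

Now iterate, using (7) for intermediate times. Lemma 1 gives $u(t_0)\lesssim\Delta_0$. For $s\ge T$, (4) then yields

$$u(t_0+s)\lesssim\Delta_0\,2^{-s/(N^2w)}+C'\varepsilon_j\lesssim\Delta_0(\tau_j/T)^2+C'\varepsilon_j\le C'\varepsilon_j .$$

There are at most $k$ induction steps, so all constants stay bounded. This proves the claim.

At $j=j_0$ the claim gives $e(t)\lesssim r^2$ for $t\ge kT$. Given $t$, choose $r=(k\sqrt{\Delta_0}/t)^{1/(k+2q-1)}$. If $r\le1/4$, we obtain (6). If $r>1/4$, then (6) holds because $e$ is bounded. ■

**Theorem 4.** *Every solution of (1) with $|x(0)|\le\rho$ satisfies $e(t)\le Ct^{-\alpha}$ for $t>0$. The constant depends only on $n,q,b_-,\rho$ and on positive upper and lower bounds for $M_i,B_{ij},\delta_i$. Moreover, each solution satisfies $e(t)=o(t^{-\alpha})$.*

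*Proof:* The first claim is (6) with $k=n-1$.

For the second, the closure of $\mathbb R\nu$ modulo $\mathbb Z^k$ is a torus of dimension $k'\le k$. Restrict $R$ to this torus and choose a lattice basis. We obtain a system (3) with $k'$ in place of $k$ and with nonresonant $\nu$.

By Lemma 1, $y(t)\to0$ and $R(-t\nu)z(t)$ has a limit $z^\infty$. Since $e(t)\to0$ and the rotation has dense orbits, $E(z^\infty)\le1$. Thus $\Delta(x(t))\to0$. Now apply (6) starting at time $t/2$. ■

### C. The impact of resonance

Let $n\ge3$, and fix the graph, $M$, $\delta$ and $F$. Call $B$ *regular* if the $\Omega_l$ are distinct, no $v_l$ has a zero entry, and the map $B\mapsto\nu$ is a submersion at $B$.

**Lemma 5.** *The regular $B$ form an open dense set.*

*Proof:* Let $\mathcal L=M^{-1/2}\mathbf CB\mathbf C^TM^{-1/2}$. The first two conditions say that every coordinate vector is cyclic for $\mathcal L$. Given these, the third says that $B\mapsto(\operatorname{tr}\mathcal L,\dots,\operatorname{tr}\mathcal L^k)$ has rank $k$. All are nonvanishing conditions on polynomials in $B$, so one example suffices. We give zero weight to the lines outside a spanning tree, and build the tree one leaf at a time.

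Attach a leaf $i$ to a bus $i'$ of a regular tree, with small weight $b>0$. The old nonzero eigenvalues stay simple, and their eigenvectors stay nonzero on the old buses. They are nonzero at $i$ because $(b-\Omega_l^2M_i)v_{l,i}=b\,v_{l,i'}$.

One new eigenvalue tends to zero with $b$. Its eigenvector tends to a nonzero vector that is constant on the old tree and $M$-orthogonal to the constants. This vector has no zero entry.

Finally, $\partial\Omega_l^2/\partial B_{ij}=(v_{l,i}-v_{l,j})^2$. So the Jacobian of the eigenvalues tends to a block triangular matrix, whose diagonal blocks are the old Jacobian and a positive number. ■

Fix a regular $B_0$, and choose the $v_l$ continuously near it. Write $z_l=|z_l|\exp(2\pi\mathrm i\psi_l)$. When $z_1,\dots,z_k\ne0$, each output is a constant plus a combination of the functions $\cos2\pi(\theta_l+\psi_l)$, with nonzero coefficients. It has one peak modulo $\mathbb Z^k$, and $\theta+\psi\in\frac12\mathbb Z^k$ at that peak.

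Let $m$ be a primitive integer vector and $V=m^\perp$. The set $V+\mathbb Z^k=\{\theta:m\cdot\theta\in\mathbb Z\}$ passes within $1/|m|$ of each peak. It contains no peak if $m\cdot\psi\notin\frac12\mathbb Z$. Hence, with $C$ independent of $m$,

$$E(z)\le E_V(z)+C|m|^{-2},\qquad E_V(z)<E(z)\ \text{ if }\ m\cdot\psi\notin\tfrac12\mathbb Z. \tag{8}$$

Choose $a>0$ so that $E=1$, at $B_0$, on the torus $\mathbb T=\{z_0=0,\ |z_l|=a,\ y=0\}$. Fix a small $\kappa_0>0$ and then a small neighborhood $\mathcal U$ of $B_0$. Call a solution *marginal* if $B\in\mathcal U$ and $\operatorname{dist}(x(0),\mathbb T)<\kappa_0$.

By Lemma 1, a marginal solution stays within $C\kappa_0$ of $\mathbb T$. So, at all times and for each output $f$, the set $\{f\ge1-\kappa_0\}$ lies in the cube of half-width $1/8$ about the peak. On that cube, $f$ is uniformly strongly concave.

Call $B^*\in\mathcal U$ *simply resonant* if $\nu^*=\nu(B^*)$ lies in some $V=m^\perp$ and satisfies the Diophantine condition (11) for the lattice $V\cap\mathbb Z^k$. Almost every point of $V$ satisfies that condition. Since $\nu$ is a submersion, we can find such a $B^*$ near any $B\in\mathcal U$ whenever $m^\perp$ passes close enough to $\nu(B)$. We can also choose $B_\eta\to B^*$ as $\eta\downarrow0$, with

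$$\nu(B_\eta)=\nu^*+\eta\,m/|m|^2,\qquad\text{so that}\quad m\cdot\nu(B_\eta)=\eta .$$

**Lemma 6.** *Let $B^*$ be simply resonant, and suppose that $E_V(\bar z)\le1<E(\bar z)$ at $B^*$. There is $\beta>0$ such that the following holds for all small $\eta$. If a marginal solution for $B_\eta$ comes within $\beta$ of the set $R(V)\bar z\times\{0\}$ at some time $t_0\le\beta/\eta$, then*

$$e(t)\ge\beta\eta^\alpha\quad\text{for some }t\in[\beta/\eta,\,2/\eta].$$

*Proof:* Put $\kappa=E(\bar z)-1$ and $d=n-2=\dim V$, so that $1/\alpha=q+d/2$. Constants may now depend on $B^*$, $m$ and $F$, but not on $\beta$ or $\eta$. The symbol $o(\cdot)$ refers to $\eta\to0$ with $\beta<1/6$ fixed. Set

$$\varepsilon=\beta\eta^\alpha,\qquad L=\varepsilon^{-d/2+1/6}.$$

Then $\eta L=\beta^{-1/\alpha}\varepsilon^{q+1/6}=o(\varepsilon)$.

Suppose that $e\le\varepsilon$ on $[\beta/\eta,2/\eta]$. Then $\sigma\lesssim\varepsilon^q$ there by (2). The decay of $S$ gives $|y|\lesssim\varepsilon$ on $[2\beta/\eta,2/\eta]$.

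*Step 1: the envelope survives until time $3\beta/\eta$.* Until that time, the free motion from $x(t_0)$ stays within $C\beta$ of $R(V)\bar z\times\{0\}$. Its overshoot is therefore at most $C\beta+o(1)$. By Lemma 1,

$$E(z(3\beta/\eta))\ge1+\kappa-C\beta-o(1). \tag{9}$$

*Step 2: little control is applied afterwards.* Let $J(t)=\int_{t-L}^t\sigma$, for windows contained in $[2\beta/\eta,2/\eta]$. Suppose that $J(t)\le\varepsilon$. Then for $0\le s\le L$, the state $x(t-L+s)$ is within $C\varepsilon$ of $(R(s\nu^*)z(t-L),0)$.

Let $f$ be an output of $z(t-L)$. We have $f(s\nu^*)\le1+C\varepsilon$ for $0\le s\le L$. By Proposition 12, this orbit passes within $\sqrt\varepsilon$ of a maximizer of $f$ on the torus $V/(V\cap\mathbb Z^k)$. The maximizer is a critical point, so $f\le1+C\varepsilon$ on all of $V$.

The control acts only when $f(s\nu^*)\ge1-C\varepsilon$ for some output $f$. Such points lie in the cube where $f$ is strongly concave. That cube meets $V+\mathbb Z^k$ in boundedly many convex pieces. Two such points in the same piece are within $C\sqrt\varepsilon$ of each other, since otherwise $f$ would exceed $1+C\varepsilon$ at their midpoint.

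By Proposition 12, the control thus acts for a time at most $CL\varepsilon^{d/2}$ in the window. We have shown that

$$J(t)\le\varepsilon\quad\Longrightarrow\quad J(t)\le CL\varepsilon^{q+d/2}=C\varepsilon^{q+1/6}\le\varepsilon/2 .$$

Since $\int_0^\infty\sigma\le C$, some window in $[2\beta/\eta,3\beta/\eta]$ has $J\le C\eta L/\beta\le\varepsilon$. By continuity of $J$, the improved bound holds for all later windows. Summing gives

$$\int_{3\beta/\eta}^{2/\eta}\sigma\le C\varepsilon^{q+d/2}/\eta=C\beta^{1/\alpha}.$$

*Step 3: the drift reaches the peak.* Consider the free motion from time $3\beta/\eta$. Within a time $1/\eta$, the phase $m\cdot\theta$ makes a full turn. By Proposition 12, within a further time $L$ the motion comes within $o(1)$ of the highest peak. By (9), Step 2 and Lemma 1, at some time in $[3\beta/\eta,2/\eta]$ we have

$$e\ge\kappa-C\beta-C\beta^{1/\alpha}-o(1).$$

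For $\beta$ small this exceeds $\varepsilon$, a contradiction. ■

**Theorem 7.** *Let $n\ge3$, and let $\mathcal B$ be a nonempty open set of line parameters. There are a balanced load $P^I$ and a constant $c>0$ with the following property. For every large $T$, some $B\in\mathcal B$ makes the solution of (1) with $\omega(0)=0$, $P(0)=0$ satisfy*

$$e(t)\ge cT^{-\alpha}\quad\text{for some }t\in[T,T/c].$$

*Proof:* Take $B_0\in\mathcal B$ regular and $\mathcal U\subset\mathcal B$. Primitive vectors with odd coordinate sum have dense directions. So we can choose a simply resonant $B^*$ near $B_0$ with $\sum_lm_l$ odd.

Let $\bar z_0=0$ and $\bar z_l=\mathrm i\bar a$ for $l\ge1$. All phases equal $1/4$, so $m\cdot\psi\notin\frac12\mathbb Z$. By (8) and homogeneity, we can choose $\bar a$ near $a$ with $E_V(\bar z)\le1<E(\bar z)$.

Define $P^I=\bar a\sum_{l\ge1}\Omega_lMv_l$, using the modes of $B^*$. This load is balanced. At $B^*$, the state $\omega=0$, $P=0$ has coordinates $\bar z$. At $B_\eta$ its coordinates are $\bar z+o(1)$. Apply Lemma 6 with $t_0=0$ and $\eta=\beta/T$. ■

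The network in Theorem 7 depends on $T$. The next result uses one network and one trajectory. It shows that the little-$o$ in Theorem 4 cannot be quantified.

**Theorem 8.** *Let $n\ge3$, let $\mathcal B$ be a nonempty open set of line parameters, and let $h$ be a positive function with $h(t)\to0$. There are $B\in\mathcal B$ and a solution of (1) such that*

$$\limsup_{t\to\infty}\frac{e(t)}{h(t)\,t^{-\alpha}}=\infty .$$

*Proof:* Take $\mathcal U\subset\mathcal B$. Choose $a'$ slightly larger than $a$, and consider the initial states

$$z(0)=R\big((\vartheta,0,\dots,0)\big)(0,a',\dots,a'),\qquad0\le\vartheta\le1.$$

After shrinking $\mathcal U$, these give marginal solutions with $E(z(0))>1$ for all $B\in\mathcal U$.

By Lemma 1, $R(-t\nu)z(t)$ converges to a limit $z^\infty$. Let $\psi(B,\vartheta)\in\mathbb R^k$ be its phase vector, chosen close to $(\vartheta,0,\dots,0)$. It is continuous in $\vartheta$ because the flow is nonexpansive. It is also continuous in $B$ at each nonresonant $B$. Indeed, the remaining length after time $t$ is at most $C\Delta(x(t))$, which tends to zero for such $B$ by the proof of Theorem 4.

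Call a pair $(B,[\vartheta_-,\vartheta_+])$ *admissible* if $\nu(B)$ is nonresonant and the vector

$$\chi=\psi(B,\vartheta_+)-\psi(B,\vartheta_-)$$

is not a multiple of $\nu(B)$. For nonresonant $B$, the pair $(B,[0,1])$ is admissible, since then $\chi=(1,0,\dots,0)$.

We claim the following. Given an admissible $(B,\Theta)$ and $N\ge1$, there is an admissible $(B',\Theta')$, with $B'$ arbitrarily close to $B$ and $\Theta'\subset\Theta$, such that for every $\vartheta\in\Theta'$,

$$e(t)>Nh(t)t^{-\alpha}\quad\text{for some }t>N. \tag{10}$$

Choose a long primitive $m$, with direction close to the component of $\chi$ orthogonal to $\nu(B)$. Choose a corresponding simply resonant $B^*$ close to $B$. Then $m\cdot\psi(B^*,\cdot)$ changes by more than $2$ across $\Theta$. So on some closed subinterval $\Theta'$ it stays in an integer translate of $[1/8,3/8]$, and takes the two extreme values at the endpoints.

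Fix $\vartheta\in\Theta'$ and consider the solution for $B^*$. The orbit of $\nu^*$ is dense in its subtorus and $e(t)\to0$, so $E_V(z^\infty)\le1$. We check that $E(z^\infty)>1$. If $E_V(z^\infty)=1$, this follows from (8). If $E_V(z^\infty)<1$, the control eventually stops acting. It then never acted at all, since at its last time of action we would have $1=g(z)\le E_V(z^\infty)$. In that case $z^\infty=z(0)$, and again $E(z^\infty)>1$.

Lemma 6 therefore applies with $\bar z=z^\infty$. The solution for $B^*$ is within $\beta/2$ of $R(V)\bar z$ at some fixed time $t_0$. For small $\eta$ and nearby $\vartheta$, the solution for $B_\eta$ is then within $\beta$ of this set at time $t_0$. It satisfies $e(t)\ge\beta^{1+\alpha}t^{-\alpha}$ for some $t\ge\beta/\eta$. By compactness of $\Theta'$, (10) holds on all of $\Theta'$ once $\eta$ is small.

It remains to check that $B'=B_\eta$ can be made admissible. An integer relation valid for two values of $\eta$ would be orthogonal to both $m$ and $\nu^*$, which (11) forbids. So $\nu(B_\eta)$ is nonresonant for all but countably many $\eta$.

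Next, (8) gives $E(z^\infty)\le1+C|m|^{-2}$. Apply Lemma 1 from a fixed large time. At both endpoints of $\Theta'$ and for small $\eta$, we get

$$|\psi(B_\eta,\vartheta)-\psi(B^*,\vartheta)|\le C|m|^{-2},$$

with $C$ independent of $m$. The new vector $\chi'$ thus satisfies $|m\cdot\chi'|\ge1/4-C/|m|\ge1/8$. But $\chi'$ is bounded and $m\cdot\nu(B_\eta)=\eta$ is small, so $\chi'$ is not a multiple of $\nu(B_\eta)$. This proves the claim.

By continuity and compactness, (10) persists on the product of $\Theta'$ with a closed ball about $B'$. Apply the claim for $N=1,2,\dots$, choosing each ball inside the previous one. Any point in the intersection of these nested compact sets proves the theorem. ■

### D. Example

Take three buses on a path, with unit inertias and droop control. Let

$$B_{12}=\tfrac54+\sqrt{11/48},\qquad B_{23}=\tfrac54-\sqrt{11/48}.$$

The nonzero Laplacian eigenvalues have sum $5$ and product $4$, so $\Omega=(1,2)$. This network is regular because $B_{12}\ne B_{23}$, and it is simply resonant with $m=(2,-1)$. Apply the load step of Theorem 7. At exact resonance, the frequencies never leave the deadband. After a detuning $\eta$, they overshoot by order $\eta^{2/3}$ at a time of order $1/\eta$. By Theorem 4, no three-bus network has a worse exponent.

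**Remark 9.** *In the construction of Theorem 7, inequality (9) keeps $E(z)$ a fixed amount above $1$ until a time of order $1/\eta$. By Step 3, every state whose free motion stays in the deadband has $E\le1+o(1)$. The distance to the invariant set therefore stays bounded below for arbitrarily long times on a compact family of networks. The overshoot has a uniform rate although the state has none.*

## V. Forward Engineering

We now turn to the controller of [1, Section V], which is designed to restore the nominal frequency at least cost. Let every bus have frequency-sensitive load $D_i\omega_i$, with $D_i>0$. The closed loop is

$$\begin{aligned}M\dot\omega&=F(\omega+\mu)-D\omega-P^I-\mathbf CP,&\dot P&=B\mathbf C^T\omega,\\ \Xi^{-1}\dot\mu&=F(\omega+\mu)-P^I-\mathbf CQ,&\dot Q&=W\mathbf C^T\mu .\end{aligned}$$

Here $\Xi$ and $W$ are positive diagonal gain matrices, and $W$ holds the communication gains on the lines. Let

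$$\hat e(t)=\max_i\big(2|\omega_i+\mu_i|/\delta_i-1\big)_+ .$$

For a balanced load, the optimal generation revision is zero. By (2), the actual revision $\max_i|F_i(\omega_i+\mu_i)|$ is comparable to $\hat e^{\,q}$ when $\hat e$ is small. So $\hat e$ measures how far the generators are from the optimal dispatch.

**Theorem 10.** *Fix the graph and $M,B,D,\Xi,\delta,F$. For balanced loads, $\hat e(t)\le Ct^{-\alpha}$, uniformly over bounded loads, bounded initial states, and $W$ in a compact set of positive gains. Each solution satisfies $\hat e(t)=o(t^{-\alpha})$.*

*If $n\ge3$, then for every nonempty open set of gains $W$ there are a balanced load and $c>0$ with the following property. For every large $T$, some $W$ in the set gives $\hat e(t)\ge cT^{-\alpha}$ for some $t\in[T,T/c]$, from the initial state $\omega=\mu=0$, $Q=0$, $P=P^*$.*

*Proof:* Remove circulating flows and define $Q^*$ in the same way as $P^*$. Let $z$ be the modal coordinates of $(\mu,Q-Q^*)$, with $\Xi^{-1}$ and $W$ in place of $M$ and $B$. Let $y=(\omega,P-P^*)$, with the norm of Section III. The closed loop then has the form (3), with $\langle c_i,x\rangle=2(\omega_i+\mu_i)/\delta_i$.

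Under free motion, $\frac{d}{dt}|y|^2=-2\omega^TD\omega$. If $\omega$ vanishes identically, then $\mathbf C(P-P^*)=0$, and hence $y=0$. So $S(t)$ is an exponentially stable contraction semigroup, and it does not depend on $W$.

Proposition 3 and the proofs of Theorem 4 and Lemma 6 allow for such a component $y$. The stated initial condition has $y(0)=0$, so the proof of Theorem 7 applies as well. ■

With the same load damping and primary control alone, the whole state is the stable component $y$. It tends to zero by Lemma 1, so the control stops acting after a finite time. The slow tail in Theorem 10 is thus introduced by the lossless virtual network $(\mu,Q)$ of the redesigned controller.

## VI. Conclusion

We have found the exact worst-case rate of confinement to the deadband for the linearized model with balanced load and a generator at each of $n\ge3$ buses. For droop control it is $t^{-2/n}$. The rate holds for all parameters, and near-resonant networks attain it on every connected graph. The frequency recovery scheme of [1] has the same worst-case exponent despite linear load damping.

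Our lower bounds concern worst-case parameters, and we have not tracked how the constants depend on $n$. Inertia-free buses, turbine dynamics, and nonlinear power flows are not covered.

## Appendix: Linear Flows on Tori

We use van der Corput's theorem [11, Ch. III] in the following form. A symmetric compact convex set of volume $v$ in a $j$-dimensional space contains at least $v/(2^j\det\Gamma)$ points of any full-rank lattice $\Gamma$.

**Proposition 11.** *Let $\nu\in\mathbb R^k$ be a nonresonant unit vector, and let $0<r\le1/4$. There are subspaces $V_1\subset\dots\subset V_k=\mathbb R^k$ spanned by integer vectors, with $\dim V_j=j$, and numbers $\lambda_j\ge3/4$ with the following properties. Put $\Gamma_j=V_j\cap\mathbb Z^k$ and $p_j=r^j/\det\Gamma_j$. Let $\nu^{(j)}$ be the projection of $\nu$ on $V_j$, and let $\eta_j=|\nu-\nu^{(j)}|$. With constants depending only on $k$:*

*(a) $\lambda_1p_1\le1$ and $p_k=r^k$.*

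*(b) For $j<k$, we have $p_{j+1}\lesssim p_j$ and $\eta_j\lambda_{j+1}p_{j+1}\lesssim rp_j$.*

*(c) For $\tau\ge\lambda_j$ and $\theta\in V_j$, the set of $t\in[0,2(k+1)\tau]$ with $\operatorname{dist}(t\nu^{(j)}-\theta,\Gamma_j)\le(k+1)r$ has measure $\gtrsim\tau p_j$.*

*Proof:* Let $\mathcal Z(L,r)=\{s\nu+\xi:|s|\le L,\ |\xi|\le r\}$. The set $\mathcal Z(\infty,r)$ contains infinitely many integer vectors. A proper rational subspace does not contain $\nu$, so it contains only finitely many of them. Hence they span $\mathbb R^k$.

Let $\lambda_j$ be the least $L$ for which $\mathcal Z(L,r)$ contains $j$ independent integer vectors. Successively choose independent integer vectors $m_j\in\mathcal Z(\lambda_j,r)$, and put $V_j=\operatorname{span}(m_1,\dots,m_j)$, with $V_0=\{0\}$. If $L<\lambda_j$, every integer vector in $\mathcal Z(L,r)$ lies in $V_{j-1}$. So $m_j$ is within $r$ of $\pm\lambda_j\nu$, and

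$$\lambda_j\ge3/4,\qquad\eta_j\le r/\lambda_j\le1/3 .$$

The parallelepiped spanned by $m_1,\dots,m_j$ lies in $V_j\cap\mathcal Z(k\lambda_j,kr)$ and contains a fundamental domain of $\Gamma_j$.

(a) By minimality, $m_1$ is primitive. So $\lambda_1p_1\le(|m_1|+r)r/|m_1|\le2r$. Also $\det\Gamma_k=1$.

(b) Let $N$ be the number of integer vectors in $\mathcal Z(\lambda_{j+1}/2,r)$. This set contains all points $s\nu^{(j+1)}+\xi$ with $|s|\le\lambda_{j+1}/2$, $\xi\in V_{j+1}$ and $|\xi|\le r/2$. Van der Corput's theorem in $V_{j+1}$ therefore gives

$$N\gtrsim\lambda_{j+1}r^j/\det\Gamma_{j+1}=\lambda_{j+1}p_{j+1}/r .$$

On the other hand, all $N$ vectors lie in $\Gamma_j$. Their translates of the fundamental domain are disjoint and lie in $V_j\cap\mathcal Z((k+1)\lambda_{j+1},(k+1)r)$. A point $s\nu+\xi$ of this set satisfies $|s|\eta_j\le(k+1)r$, and lies within $(k+1)r$ of $s\nu^{(j)}$. The set thus has $j$-dimensional volume $\lesssim\min\{\lambda_{j+1},r/\eta_j\}\,r^{j-1}$. Hence

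$$\lambda_{j+1}p_{j+1}\lesssim rN\lesssim\min\{\lambda_{j+1},r/\eta_j\}\,p_j ,$$

which gives both inequalities.

(c) Average over $\theta^*\in V_j/\Gamma_j$. For some $\theta^*$, the set of $|t|\le\tau$ with $\operatorname{dist}(t\nu^{(j)}-\theta^*,\Gamma_j)\le r$ has measure $\gtrsim\tau p_j$. Using the parallelepiped, write

$$\theta-\theta^*-(k+1)\tau\nu^{(j)}\equiv s\nu^{(j)}+\xi\pmod{\Gamma_j},\qquad|s|\le k\lambda_j,\quad|\xi|\le kr.$$

Shifting that set of times by $s+(k+1)\tau$ proves the claim. ■

The lower bounds use the following estimate.

**Proposition 12.** *Let $\Gamma$ be a full-rank lattice in a Euclidean space $V$ of dimension $d\ge1$. Suppose that $\nu\in V$ satisfies, for some $c>0$,*

$$|\xi\cdot\nu|\ge c|\xi|^{-(d-2/3)}\quad\text{for every nonzero }\xi\text{ in the dual lattice}. \tag{11}$$

*Almost every $\nu$ has this property. Fix $C$, let $r$ be small, and put $L=r^{-(d-1/3)}$. Then every orbit segment of duration $L$ in $V/\Gamma$ passes within $r$ of each point, and spends time $O(Lr^d)$ in each ball of radius $Cr$.*

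*Proof:* The almost-everywhere claim follows from the Borel–Cantelli lemma, since $d-2/3>d-1$. Take smooth, compactly supported, nonnegative functions $\phi$ on $V$ and $w$ on $\mathbb R$, neither identically zero. Poisson summation gives

$$\sum_{\gamma\in\Gamma}\int w(t/L)\,\phi\Big(\frac{\theta+t\nu+\gamma}{r}\Big)dt=\frac{Lr^d}{\det\Gamma}\sum_\xi\hat\phi(r\xi)\,\hat w(-L\xi\cdot\nu)\exp(2\pi\mathrm i\,\xi\cdot\theta).$$

For $\xi\ne0$, condition (11) gives $L|\xi\cdot\nu|\ge cr^{-1/3}(r|\xi|)^{-(d-2/3)}$. By the rapid decay of $\hat\phi$ and $\hat w$, the terms with $\xi\ne0$ sum to $O(r^{N/3-d})$ for every $N$, uniformly in $\theta$. The left side is therefore asymptotic to a positive multiple of $Lr^d$.

For the first claim, take $\phi$ supported in the unit ball and $w$ supported in $[0,1]$. For the second, take $\phi\ge1$ on the ball of radius $C$ and $w\ge1$ on $[0,1]$. ■
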